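# Analyzing Double Machine Learning for Identifiable Causal Effects through the Empirical Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once a causal effect has been identified from a graph, it still has to be estimated from a finite sample. Jung, Tian, and Bareinboim (2021) gave a double machine learning estimator, DML-ID, for every identifiable effect, and proved that it is debiased and doubly robust. Their proof combines a calculus of scores, an inductive bias bound, an empirical process lemma, and a separate consistency argument. In this paper, we prove the same theorem, under the same assumptions, from one algebraic identity. The identity is the known remainder formula for the g-formula, which we derive by summation by parts. We apply it at the *empirical* distribution rather than at the true one. This shows that DML-ID differs from the identifying formula, evaluated at the sample frequencies, by a sum of products of errors. The influence function, debiasedness, and double robustness all follow from this comparison.

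## 1 Introduction

Drawing causal conclusions from observational data involves two tasks. The first is *identification*: deciding whether an interventional distribution $P_{\mathbf x}(\mathbf y)$ is determined by the observed distribution $P$ and a causal graph $G$ (Pearl 2000). Complete algorithms are available for it (Tian and Pearl 2003; Shpitser and Pearl 2006; Huang and Valtorta 2008). The second is *estimation* of the resulting formula from a sample, which usually requires fitting auxiliary functions called *nuisances*.

Estimation is well understood for back-door adjustment and its sequential version, the g-formula (Robins 1986). The bias of the augmented weighting estimator (Robins, Rotnitzky, and Zhao 1994; Bang and Robins 2005) is a sum of products of nuisance errors (Rotnitzky, Robins, and Babino 2017; Luedtke et al. 2017; Chernozhukov et al. 2022). *Double machine learning* (DML) adds sample splitting, so that the nuisances can be fitted by flexible methods (Chernozhukov et al. 2018).

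Jung, Tian, and Bareinboim (2021), henceforth JTB, extended these guarantees to all identifiable effects.[^1] They write the effect as an arithmetic combination of g-formulas and estimate each g-formula by DML. Their main result, Theorem 3, says that this *DML-ID* estimator is asymptotically normal up to products of nuisance errors, and is consistent if one nuisance in each pair is. Later work treats combinations of observations and experiments (Jung et al. 2023) and efficiency in finite-state models (Wei 2026).

The standard analysis of such estimators, which JTB follow, splits the error into a sample mean, an empirical process term, and a bias under $P$ (see Kennedy 2022). The following examples suggest a shorter route.

**Example 1.** Let $P_x(y)=\sum_z P(y|x,z)P(z)$, and let $P_N$ be the empirical distribution of a sample in which every cell occurs. For any functions $\mu,\pi$ of $Z$, with $I$ denoting an indicator,

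$$
\begin{aligned}
&\mathbb E_{P_N}\big[\mu+I_x(X)\,\pi\,\{I_y(Y)-\mu\}\big]-\sum_z P_N(y|x,z)P_N(z)\\
&\qquad=-\sum_z P_N(x,z)\Big\{\pi(z)-\frac1{P_N(x|z)}\Big\}\big\{\mu(z)-P_N(y|x,z)\big\}.
\end{aligned}\tag{1}
$$

So the doubly robust estimator is a smooth function of the sample frequencies plus a product of two errors, however $\mu$ and $\pi$ were fitted.

**Example 2.** Consider JTB's first example, the graph $W\to R\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. For any fixed $r$,

$$
P_x(y)=\frac{\sum_w P(x,y|w,r)P(w)}{\sum_w P(x|w,r)P(w)}.\tag{2}
$$

Eq. (1) applies to both the numerator and the denominator. Division is locally Lipschitz, so the conclusion of Example 1 passes to the ratio.

The closest precedent we know is Zeng et al. (2024, Prop. 1). Restating earlier equivalence results, they show that the two estimators in Example 1 coincide when the nuisances are the empirical ones from the same sample. They explain this by running the population argument under $P_N$, and note that sample splitting destroys the equality. We keep the remainder in that argument, which lets it handle arbitrary nuisances. Our contributions are the following:

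1. We prove a deterministic inequality that compares DML-ID with the identifying formula at any distribution near $P$ (Lemma 2).
2. We deduce from it the influence function (Theorem 2) and both parts of JTB's main theorem (Theorem 3). We use none of their lemmas, and we import only the classical identification results on which they also rely.

All proofs are in Appendix A.

[^1]: Result numbers refer to the revised version of their paper, which has a new appendix.

## 2 Preliminaries

**Notations.** Capital letters are variables, small letters are their values, and bold letters are sets. $I_{\mathbf y}(\mathbf Y)$ is the indicator of $\mathbf Y=\mathbf y$. The sets $Pa(\mathbf C)$ and $An(\mathbf C)$ of parents and ancestors include $\mathbf C$, and $G(\mathbf C)$ is the subgraph induced by $\mathbf C$. The data $\mathcal D=\{\mathbf V_{(i)}\}_{i=1}^N$ are independent draws from $P$.

**Structural Causal Models.** The distribution $P$ of the observed variables $\mathbf V$ comes from a structural causal model with acyclic graph $G$, in which bidirected edges stand for hidden common causes (Pearl 2000). The target is $\psi=P_{\mathbf x}(\mathbf y)$.

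We keep the standing assumptions of JTB (Sec. 2): the variables are discrete, and all conditional probabilities exceed a constant $p_{\min}>0$. Each variable then has at most $1/p_{\min}$ values, and every joint configuration has positive probability. Thus $P$ is a *positive distribution on a finite set*. We write $\|\cdot\|$ for the maximum norm of a function on that set. It is equivalent to the $L_2(P)$ norm, so our statements hold for either norm.

**Causal Effect Identification.** A *$C$-component* is a connected component of the bidirected part of a graph. Write $Q[\mathbf C]=P_{\mathbf v\setminus\mathbf c}(\mathbf c)$. We use two classical results.

**(F1)** (Tian and Pearl 2002.) Let $V_1\prec V_2\prec\cdots$ be any topological order and $\mathbf S$ a $C$-component of $G$. Then

$$
Q[\mathbf S]=\prod_{i:V_i\in\mathbf S}P(v_i|v_1,\dots,v_{i-1}),\tag{3}
$$

and each factor depends only on values of variables in $Pa(\mathbf S)$.

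**(F2)** (Tian and Pearl 2003; Huang and Valtorta 2008.) Algorithm 1 returns $P_{\mathbf x}(\mathbf y)$ if this effect is identifiable in $G$, and fails otherwise.

> **Algorithm 1: Identification**
>
> 1. Restrict $G$, $\mathbf V$, and $P$ to $An(\mathbf Y)$, and fix a topological order. Let $\mathbf D=An(\mathbf Y)_{G(\mathbf V\setminus\mathbf X)}$, and let $\mathbf D_1,\mathbf D_2,\dots$ be the $C$-components of $G(\mathbf D)$.
> 2. For each $j$, let $\mathbf T$ be the $C$-component of $G$ containing $\mathbf D_j$. Obtain $Q[\mathbf T]$ from Eq. (3), and repeat:
>    - (a) Set $\mathbf A=An(\mathbf D_j)_{G(\mathbf T)}$ and $Q[\mathbf A]=\sum_{\mathbf t\setminus\mathbf a}Q[\mathbf T]$. If $\mathbf A=\mathbf D_j$, go to the next $j$. Otherwise, if $\mathbf A=\mathbf T$, fail.
>    - (b) List $\mathbf A$ as $A_1\prec\dots\prec A_n$. Replace $\mathbf T$ by the $C$-component of $G(\mathbf A)$ containing $\mathbf D_j$, and set
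>    $$Q[\mathbf T]=\prod_{i:A_i\in\mathbf T}\frac{\sum_{a_{i+1},\dots,a_n}Q[\mathbf A]}{\sum_{a_i,\dots,a_n}Q[\mathbf A]}.$$
> 3. Return $\sum_{\mathbf d\setminus\mathbf y}\prod_jQ[\mathbf D_j]$.

**Semiparametric Theory.** A function $\phi$ with $\mathbb E_P\phi=0$ is the *influence function* (IF) of a functional $\Psi$ at $P$ if $\frac{d}{dt}\Psi\big((1+tg)P\big)\big|_{t=0}=\mathbb E_P[\phi g]$ for every $g$ with $\mathbb E_Pg=0$.

## 3 Expressing Causal Effects through mSBD Operators

In this section we describe the expressions to be estimated. Their building block is the g-formula with several outcomes, which JTB call the multi-outcome sequential back-door (mSBD) operator. We define it at every positive distribution $q$, because the empirical distribution need not be compatible with $G$.

**Definition 1 (mSBD operator).** Take disjoint sets of treatments $\mathbf X$, outcomes $\mathbf Y$, and covariates $\mathbf Z$, listed in an order

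$$\mathbf B_0,\ \mathbf X_1,\ \mathbf B_1,\ \dots,\ \mathbf X_m,\ \mathbf B_m.$$

The $\mathbf X_k$ partition $\mathbf X$, and the possibly empty blocks $\mathbf B_k$ partition $\mathbf Y\cup\mathbf Z$. Let $\mathbf H_k$ consist of everything listed before $\mathbf X_k$. Then

$$
\mathcal M[\mathbf y\mid\mathbf x;\mathbf z](q)=\sum_{\mathbf z}q(\mathbf b_0)\prod_{k=1}^m q(\mathbf b_k|\mathbf h_k,\mathbf x_k).\tag{4}
$$

By the chain rule, JTB's Definition 3 is Eq. (4) with $\mathbf B_k=\mathbf Y_k\cup\mathbf Z_{k+1}$.

**Definition 2 (Expression).** Let $\theta=(\mathcal M_1,\dots,\mathcal M_d)$ be a list of mSBD operators, each at fixed values of its arguments. Let $\mathcal A$ be a function built from $d$ inputs by finitely many additions, multiplications, and divisions. We call $\Psi(q)=\mathcal A(\theta(q))$ an *expression for* $\psi$ if $\Psi(P)=\psi$.

An operator under a summation sign contributes one coordinate of $\theta$ for each value of the summed variables. Arguments left free, such as $r$ in Eq. (2), are fixed arbitrarily. Since $\mathcal A$ involves no subtraction, it is smooth on $(0,\infty)^d$. This set contains $\theta(q)$ for every positive $q$.

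**Theorem 1 (Expressions for identifiable effects).** *For a $C$-component $\mathbf S$ of $G$, we have $Q[\mathbf S]=\mathcal M[\mathbf s\mid Pa(\mathbf s)\setminus\mathbf s;\emptyset](P)$, with $Pa(\mathbf S)$ listed in topological order. Started from these operators, Algorithm 1 returns an expression for $P_{\mathbf x}(\mathbf y)$ if and only if the effect is identifiable. This remains true if a marginal of an operator is rewritten as a single operator by*

1. *turning the summed outcomes into covariates, and*
2. *optionally deleting the variables listed after the last remaining outcome.*

With these rewritings, Algorithm 1 is JTB's identification algorithm.[^2] The rest of the paper applies to *every* expression for $\psi$, so it does not matter which rewritings are made.

[^2]: They are the two rules of JTB's Lemma 2. As in the proof given there, deleted outcomes are taken to come last in the order.

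**Demonstration 1 (Theorem 1 for Example 2).** The $C$-component containing $Y$ gives $\mathcal M[w,x,y\mid r;\emptyset]$. Step (a) yields $\mathcal M_1=\mathcal M[x,y\mid r;w]$. Step (b) divides it by $\mathcal M_2=\mathcal M[x\mid r;w]$, which gives Eq. (2).

## 4 Influence Functions from a Comparison Inequality

We first state the identity for one operator, and then extend it to a whole expression.

**Definition 3 (Nuisances and uncentered influence function).** A *nuisance* for the operator in Eq. (4) is any collection $\eta=(\mu^k,\pi^k)_{k=1}^m$ of real functions of $(\mathbf H_k,\mathbf X_k)$. Write

$$
\bar\mu^k=\mu^k(\mathbf H_k,\mathbf x_k),\qquad \bar\mu^{m+1}=I_{\mathbf y}(\mathbf Y),\qquad I_k=I_{\mathbf x_k}(\mathbf X_k),\qquad w_k=\prod_{r=1}^kI_r\pi^r,
$$

with $w_0=1$, and define

$$
\mathcal V_{\mathcal M}(\eta)=\bar\mu^1+\sum_{k=1}^m w_k\,(\bar\mu^{k+1}-\mu^k).\tag{5}
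$$

The nuisance $\eta_q$ *of a positive distribution* $q$ is given, for $k=m,\dots,1$, by

$$\mu_q^k=\mathbb E_q[\bar\mu_q^{k+1}\mid\mathbf H_k,\mathbf X_k],\qquad \pi_q^k=1/q(\mathbf X_k|\mathbf H_k).$$

Eq. (5) is the function used by JTB, and $\eta_P$ is their true nuisance. The next formula is known (Rotnitzky, Robins, and Babino 2017; Luedtke et al. 2017). Our proof uses the classical regrouping of Eq. (5) by regression functions.

**Lemma 1 (Exact remainder).** *For every positive $q$ and every $\eta$,*

$$
\mathbb E_q\mathcal V_{\mathcal M}(\eta)-\mathcal M(q)=-\sum_{k=1}^m\mathbb E_q\big[w_{k-1}I_k\,(\pi^k-\pi_q^k)(\mu^k-\mu_q^k)\big].\tag{6}
$$

Now fix an expression $\Psi=\mathcal A\circ\theta$ for $\psi$. From here on, $\eta$ collects a nuisance for each of $\mathcal M_1,\dots,\mathcal M_d$, and $\mathcal V(\eta)$ is the vector of the $d$ functions in Eq. (5). Set

$$
T(q,\eta)=\mathcal A\big(\mathbb E_q\mathcal V(\eta)\big),
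$$

$$
\rho(\eta)=\sum\|\mu-\mu_P\|\,\|\pi-\pi_P\|,\qquad \delta(\eta)=\sum\big(\|\mu-\mu_P\|+\|\pi-\pi_P\|\big).
$$

Both sums run over all pairs $(\mu,\pi)$ in $\eta$, one for each stage $k$ of each operator.

**Lemma 2 (Comparison).** *For every $K$ there are constants $c,C>0$, depending only on $K$, $P$, and the expression, with the following property. Let $q$ be a distribution, put $\varepsilon=\|q-P\|$, and let all functions in $\eta$ be bounded by $K$ in absolute value. If $\varepsilon+\rho(\eta)\le c$, then $q$ is positive, $T(q,\eta)$ is defined, and*

$$
|T(q,\eta)-\Psi(q)|\le C\big\{\rho(\eta)+\varepsilon\,\delta(\eta)+\varepsilon^2\big\}.\tag{7}
$$

Taking $\eta=\eta_P$ gives the IF without differentiating any conditional distribution. The principle that a second-order remainder identifies the IF is standard (Kennedy 2022, Sec. 3.2).

**Theorem 2 (Influence function).** *Let*

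$$
\phi=\nabla\mathcal A(\theta(P))\cdot\{\mathcal V(\eta_P)-\theta(P)\}.\tag{8}
$$

*Then $\mathbb E_P\phi=0$ and, as $q\to P$,*

$$
\Psi(q)=\psi+\mathbb E_q\phi+O(\|q-P\|^2).\tag{9}
$$

*In particular, $\phi$ is the IF of $\Psi$.*

JTB's Theorem 2 writes the gradient in Eq. (8) out term by term. Appendix B checks that the two forms agree.

**Demonstration 2 (Theorem 2 for Example 2).** Both operators have one stage, with $\pi_P=1/P(R|W)$. Their regressions are $\mu_{1,P}=P(x,y|W,R)$ and $\mu_{2,P}=P(x|W,R)$. The quotient rule gives $\phi=\{\mathcal V_{\mathcal M_1}(\eta_P)-\psi\,\mathcal V_{\mathcal M_2}(\eta_P)\}/\mathcal M_2(P)$.

## 5 Properties of Double Machine Learning Estimators

We now take $q$ in Lemma 2 to be an empirical distribution.

**Definition 4 (DML-ID estimator; JTB, Def. 4).** Split $\mathcal D$ at random into halves $\mathcal D_0,\mathcal D_1$, with empirical distributions $P_0,P_1$. For $s=0,1$, let $\hat\eta_s$ be an estimate of $\eta_P$ fitted on $\mathcal D_{1-s}$. Then

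$$
T_N=\tfrac12\{T(P_0,\hat\eta_0)+T(P_1,\hat\eta_1)\}.
$$

If a division by zero occurs, $T_N$ takes an arbitrary value.

We call an estimated function *consistent* if its distance from the corresponding function in $\eta_P$ is $o_P(1)$.

**Theorem 3 (Debiasedness and double robustness; JTB, Thm. 3).** *Let $P_{\mathbf x}(\mathbf y)$ be identifiable, and let $T_N$ be built from any expression for it, such as the one in Theorem 1. Assume that the estimated nuisances are bounded by a constant not depending on $N$.*

1. ***Debiasedness.*** *If every $\hat\mu$ and every $\hat\pi$ is consistent, then*
$$
T_N-P_{\mathbf x}(\mathbf y)=R_N+O_P\Big(\sum\|\hat\mu-\mu_P\|\,\|\hat\pi-\pi_P\|\Big),\tag{10}
$$
*where the sum runs over the pairs in $\hat\eta_0$ and $\hat\eta_1$. Here $R_N=\frac1N\sum_{i=1}^N\phi(\mathbf V_{(i)})+o_P(N^{-1/2})$, and $\sqrt N R_N$ converges in distribution to $\mathrm{Normal}(0,\mathbb E_P\phi^2)$.*

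2. ***Double robustness.*** *If at least one member of each pair $(\hat\mu,\hat\pi)$ is consistent, then $T_N\to P_{\mathbf x}(\mathbf y)$ in probability.*

As in JTB, Eq. (10) multiplies only errors from the same stage of the same operator, and the consistent member in part 2 may vary from pair to pair. Their further assumption that $\hat\pi$ is strictly positive is not needed.

**Demonstration 3 (Theorem 3 for Example 2).** Suppose the two operators share one estimate $\hat\pi$. Each half then contributes $\|\hat\pi-\pi_P\|\,(\|\hat\mu_1-\mu_{1,P}\|+\|\hat\mu_2-\mu_{2,P}\|)$ to Eq. (10). So $T_N$ is asymptotically normal at rate $\sqrt N$ if all three errors are $o_P(N^{-1/4})$. It is consistent if $\hat\pi$ is, or if both regressions are.

## 6 Comparison with Earlier Proofs

The table shows what replaces each part of the original argument.

| Step | JTB | This paper |
|---|---|---|
| $C$-factors as operators | Do-calculus and path blocking (Lemma 1) | Read off Eq. (3) |
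| Product remainder | Backward induction (Lemma A.11) | Summation by parts |
| Influence function | Calculus of scores (Lemmas A.4–A.7, 3, 5) | Eq. (7) at $\eta=\eta_P$ |
| Effect of fitting nuisances | Sample splitting, $L_2$ continuity, and an empirical process lemma (Lemmas A.13, A.14) | Eq. (7) at $q=P_s$ |
| Consistency | A bias and variance argument (Lemmas A.12, A.15) | The same instance of Eq. (7) |

One could shorten the original proof by importing the known remainder formula and following Kennedy (2022). That route still has to control an empirical process term, by conditioning on the training half and using the $L_2$ continuity of $\mathcal V$ in $\eta$. Here that term never appears. Eq. (7) is deterministic, so the proof does not use the independence of $\hat\eta_s$ and $P_s$. Theorem 3 therefore also holds for nuisances fitted on the whole sample.

The argument does use the finite state space that JTB's assumptions provide. Its constants depend on $P$, and it applies once every cell has been observed. We make no claim about continuous variables or state spaces that grow with $N$. Both lie outside the theorem, and sample splitting remains useful there.

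## 7 Conclusion

We proved that DML-ID is debiased and doubly robust for every identifiable causal effect (Theorem 3). The proof applies one remainder identity (Lemma 1) at distributions near the truth. With the true nuisances, it yields the influence function. With the fitted nuisances and the empirical distribution, it reduces the estimator to a smooth function of the sample frequencies, up to products of errors.

## A Proofs

### Proof for Theorem 1

By (F1), each factor of Eq. (3) is unchanged if we condition only on the predecessors that lie in $Pa(\mathbf S)$. By the chain rule, the product is then Eq. (4) with outcomes $\mathbf S$, treatments $Pa(\mathbf S)\setminus\mathbf S$, and no covariates. Algorithm 1 only adds, multiplies, and divides these quantities, so the second claim is (F2).

Both rewritings are valid at every positive $q$. The first is the definition in Eq. (4). For the second, expand Eq. (4) into one conditional probability per non-treatment variable. Sum out the covariates that follow the last outcome, from right to left. Each of their factors sums to one, and the remaining factors involve no deleted variable. ∎

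### Proof for Lemma 1

Put $\Delta_k=\bar\mu^k-\bar\mu_q^k$. This is a function of $\mathbf H_k$ for $k\le m$, and $\Delta_{m+1}=0$. Since $w_k$ vanishes unless $\mathbf X_k=\mathbf x_k$, we have $w_k(\mu^k-\mu_q^k)=w_k\Delta_k$. Summation by parts in Eq. (5) gives

$$
\mathcal V_{\mathcal M}(\eta)=\bar\mu_q^1+\sum_{k=1}^mw_k(\bar\mu_q^{k+1}-\mu_q^k)+\sum_{k=1}^mw_{k-1}(1-I_k\pi^k)\Delta_k .
$$

Take expectations under $q$.

- The first term has mean $\mathcal M(q)$, since writing out the nested conditional expectations in $\mathbb E_q\bar\mu_q^1$ gives Eq. (4).
- Each term of the first sum has conditional mean zero given $(\mathbf H_k,\mathbf X_k)$, by the definition of $\mu_q^k$.
- In the second sum, $w_{k-1}\Delta_k$ is a function of $\mathbf H_k$, and $\mathbb E_q[I_k\pi_q^k\mid\mathbf H_k]=1$. So $1-I_k\pi^k$ may be replaced by $I_k(\pi_q^k-\pi^k)$.

Since $I_k\Delta_k=I_k(\mu^k-\mu_q^k)$, this is Eq. (6). ∎

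### Proof for Lemma 2

Distributions with $\varepsilon\le\frac12\min_{\mathbf v}P(\mathbf v)$ are positive and form a compact convex set. On this set, $\eta_q$ and $\theta(q)$ are rational functions of $q$ with positive denominators. Hence they differ from $\eta_P$ and $\theta(P)$ by $O(\varepsilon)$. Lemma 1, the bound $|w_{k-1}|\le K^{k-1}$, and the triangle inequality now give

$$
\begin{aligned}
|\mathbb E_q\mathcal V(\eta)-\theta(q)|&=O\Big(\sum\big(\|\mu-\mu_P\|+\varepsilon\big)\big(\|\pi-\pi_P\|+\varepsilon\big)\Big)\\
&=O\big(\rho(\eta)+\varepsilon\,\delta(\eta)+\varepsilon^2\big).
\end{aligned}
$$

Fix a closed ball around $\theta(P)$ inside $(0,\infty)^d$. Since $\delta(\eta)$ is bounded in terms of $K$ and $P$, both $\theta(q)$ and $\mathbb E_q\mathcal V(\eta)$ lie in this ball when $c$ is small enough. The function $\mathcal A$ is Lipschitz on the ball, which gives Eq. (7). ∎

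### Proof for Theorem 2

Lemma 1 at $q=P$ gives $\mathbb E_P\mathcal V(\eta_P)=\theta(P)$. Hence $\mathbb E_P\phi=0$, and $\mathbb E_q\mathcal V(\eta_P)-\theta(P)=O(\varepsilon)$, where $\varepsilon=\|q-P\|$. Apply Lemma 2 with $\eta=\eta_P$, for which $\rho=\delta=0$, and then Taylor's formula:

$$
\Psi(q)=\mathcal A\big(\mathbb E_q\mathcal V(\eta_P)\big)+O(\varepsilon^2)=\psi+\mathbb E_q\phi+O(\varepsilon^2).
$$

For $q=(1+tg)P$, the right side is $\psi+t\,\mathbb E_P[\phi g]+O(t^2)$. So $\phi$ is the IF. ∎

### Proof for Theorem 3

Write $\varepsilon_s=\|P_s-P\|$, $\rho_s=\rho(\hat\eta_s)$, and $\delta_s=\delta(\hat\eta_s)$. There are finitely many cell frequencies, each with variance $O(1/N)$, so $\varepsilon_s=O_P(N^{-1/2})$. Under either hypothesis, every product in $\rho_s$ has one bounded factor and one factor that is $o_P(1)$. Thus $\rho_s=o_P(1)$.

With probability tending to one, Eqs. (7) and (9) therefore apply at $q=P_s$. For a constant $C$, they give

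$$
|T(P_s,\hat\eta_s)-\psi-\mathbb E_{P_s}\phi|\le C(\rho_s+\varepsilon_s\delta_s+\varepsilon_s^2).
$$

Let $\bar\phi_N=\frac1N\sum_i\phi(\mathbf V_{(i)})$. The halves differ in size by at most one and $\phi$ is bounded, so $\frac12(\mathbb E_{P_0}\phi+\mathbb E_{P_1}\phi)=\bar\phi_N+O(1/N)$. Put $e_N=T_N-\psi-\bar\phi_N$ and average over $s$. With probability tending to one,

$$
|e_N|\le C(\rho_0+\rho_1)+(\delta_0+\delta_1)\,O_P(N^{-1/2})+O_P(N^{-1}).\tag{11}
$$

**Debiasedness.** Here $\delta_s=o_P(1)$, so the last two terms of Eq. (11) are $o_P(N^{-1/2})$. Let $e_N'$ be the point of $[-C(\rho_0+\rho_1),\,C(\rho_0+\rho_1)]$ nearest to $e_N$, and set $R_N=\bar\phi_N+e_N-e_N'$. Then $T_N-\psi=R_N+e_N'$, which is Eq. (10), and $R_N=\bar\phi_N+o_P(N^{-1/2})$. The central limit theorem gives the limit of $\sqrt NR_N$.

**Double robustness.** The $\delta_s$ are bounded, so Eq. (11) gives $e_N=o_P(1)$. Also $\bar\phi_N=o_P(1)$, since $\mathbb E_P\phi=0$. Hence $T_N\to\psi$ in probability. ∎

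## B Agreement with the Original Form of the Influence Function

This appendix only matches notation, and the proofs above do not depend on it.

JTB's Algorithm 2 applies the sum, product, and reciprocal rules of differentiation. Its output $h_{j,\ell}$ is the derivative of the expression for $Q[\mathbf D_j]$ with respect to its $\ell$th operator $\mathcal M$, in the direction $\mathcal V_{\mathcal M}(\eta_P)-\mathcal M(P)$. By the product rule, Eq. (8) reads

$$
\phi=\sum_{\mathbf d\setminus\mathbf y}\sum_j\Big(\sum_\ell h_{j,\ell}\Big)\prod_{p\ne j}Q[\mathbf D_p].
$$

Their Theorem 2 states this formula with one term written differently. Let $\mathcal M_*$ be the first $Q[\mathbf A]$ computed for $\mathbf D_1$, which they call the primary operator. They write $h_{1,1}$ as the change in the expression for $Q[\mathbf D_1]$ when $\mathcal M_*$ is replaced by $\mathcal V_{\mathcal M_*}(\eta_P)$. This change equals the derivative because the expression is linear in $\mathcal M_*$. We verify the linearity, following the idea of their Lemma A.8.

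Let $L$ be the last variable of $\mathbf D_1$. It is the last variable of every set $\mathbf A$ in the loop, since $\mathbf A$ consists of ancestors of $\mathbf D_1$. Treat $\mathcal M'=\sum_l\mathcal M_*$ as a separate operator, as JTB do. We claim that every $Q[\mathbf A]$ has the form $\sum_{\mathbf u}\mathcal M_*F$, where $L\notin\mathbf U$ and $F$ involves neither $l$ nor $\mathcal M_*$.

This holds initially with $F=1$. Step (b) multiplies $Q[\mathbf A]$ by products and ratios of marginals of $\sum_lQ[\mathbf A]=\sum_{\mathbf u}\mathcal M'F$. These involve neither $l$ nor $\mathcal M_*$, so they can be absorbed into $F$. Step (a) sums over variables other than $L$. Both steps preserve the form, which proves the claim.

Introducing $\mathcal M'$ does not change $\Psi$ at any positive distribution. By Theorem 2 it does not change $\phi$ either, so the two forms of the IF agree. ∎
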